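# When Do Submodular Guarantees Transfer to Two-Stage and Non-submodular Maximization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees for submodular maximization have been extended to two-stage and other non-submodular objectives, one constraint at a time. We ask how much of a guarantee survives under every constraint. Suppose that all monotone submodular functions can be maximized within a ratio $\rho<1-1/e$ over the first-stage constraint. For training functions with curvature $\alpha$ and generic submodularity ratio $\gamma$, the two-stage problem then has ratio $\gamma(1-\alpha)\rho$, and we prove that no larger ratio holds in general unless P = NP. For submodular training functions and a second stage of rank $r$, the exact answer is $\rho/r$. The same method shows that, for sums of copies of any fixed monotone function, the best constraint-independent loss is exactly that of pointwise approximation by a submodular function. Finally, we construct explicit constraints over which submodular maximization has ratio $1-1/e-\varepsilon$, but for which adding one cardinality constraint makes ratio $n^{-\xi}$ require $2^{n^{\xi}}$ value queries, for a constant $\xi>0$.

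**Keywords:** Two-stage submodular maximization · Hardness of approximation · Curvature · Generic submodularity ratio · List decoding

## 1 Introduction

Let $V$ be a ground set of $n$ elements. A function $f:2^V\to\mathbb R$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. It is monotone if it does not decrease when elements are added, and normalized if $f(\emptyset)=0$. Functions with these three properties can be maximized within $1-1/e$ under a cardinality constraint [18] or a matroid constraint [6], and better ratios hold when the curvature is small [10].

Balkanski et al. [3] introduced two-stage submodular maximization as a way to shrink a large ground set. Given training functions $f_1,\dots,f_m$, one chooses a set $S$ from a first-stage family $\mathcal F$ so as to maximize

$$\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I}f_i(T),$$

where $\mathcal I$ is the second-stage constraint. This objective need not be submodular, even when all the $f_i$ are.

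Most earlier work takes $\mathcal F=\{S:|S|\le k\}$. When the second stage is a large cardinality bound, the ratio in [3] tends to $1-1/e$. Stan et al. [20] obtained $(1-e^{-2})/2$ for a matroid in the second stage, and Yang et al. [22] treated exchange systems. Mitrovic et al. [17] gave streaming and distributed algorithms. Nikolaou et al. [19] studied an online model, and they review further variants, including a first-stage knapsack. For non-submodular training functions, Chang et al. [7] proposed a replacement greedy algorithm whose stated ratio depends only on the curvature $\alpha$ [4] and the generic submodularity ratio $\gamma$ [12].

In each of these settings the second stage costs a constant factor, but the proof uses the structure of $\mathcal F$. It is natural to ask whether there is a general reason. Does an algorithm for submodular maximization over $\mathcal F$ always imply a comparable algorithm for the two-stage problem? With one function, this includes a basic question about submodular maximization itself: does an easy constraint stay easy when a cardinality bound is added? It does for constraints with solvable relaxations and monotone contention resolution schemes, because such schemes can be combined [9].

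We answer both questions in the negative and determine the loss. Call a class of constraints $\rho$-tractable if monotone submodular maximization over it has a polynomial-time $\rho$-approximation. Our contributions are as follows.

1. Let $g$ be any monotone normalized function, and let $\lambda(g)$ be the best factor by which a monotone submodular function approximates it pointwise. Sums of copies of $g$ have ratio $\lambda(g)\rho$ on every $\rho$-tractable class. We prove that $\lambda(g)$ cannot be replaced by any larger constant unless P = NP (Theorem 1).
2. For every $\rho<1-1/e$, the best two-stage ratio valid on all $\rho$-tractable classes is $\gamma(1-\alpha)\rho$, unless P = NP. For submodular functions and rank $r$, it is $(1-\alpha+\alpha/r)\rho$ (Theorem 2).
3. One cardinality constraint can turn a $(1-1/e-\varepsilon)$-tractable class into a polynomially inapproximable one. This holds both as NP-hardness for a coverage function and as an unconditional query lower bound (Theorem 3).

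Pointwise approximation between classes of set functions has been studied before [1,11]. A pointwise gap by itself only rules out replacing the objective by a surrogate. Our lower bounds apply to arbitrary algorithms that know the constraint completely, and the main task is to make *every* submodular objective easy on the hard constraint. The closest separation we know is due to Bruggmann and Zenklusen [5]. By hiding feasible sets, they showed that a linear optimization oracle does not suffice for submodular maximization. We use the idea of encoding NP witnesses by list-decodable codes [16], the soft-decoding viewpoint of extractor codes [21], and the matroids of Balcan and Harvey [2]. The positive results are simple linearizations, in the spirit of [15].

Section 2 collects definitions and known results. Section 3 gives the general construction, Sect. 4 applies it to the two-stage problem, and Sect. 5 treats a single function. Section 6 concludes.

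## 2 Preliminaries

We call a monotone, normalized, submodular function a *polymatroid function*, and write $h(X|Y)=h(X\cup Y)-h(Y)$. For such a function, $h(X|Y)$ is monotone and subadditive in $X$ and nonincreasing in $Y$, and

$$h(X|Z)\le h(X|Y)+h(Y|Z).$$

For any sets $Y$ and $P_v$, the function $X\mapsto h(\bigcup_{v\in X}P_v\,|\,Y)$ is again a polymatroid function.

**Definition 1.** *Let $\alpha\in[0,1]$ and $\gamma\in(0,1]$. A monotone normalized function $f$ is an $(\alpha,\gamma)$-function if, for all $X\subseteq Y$ and $v\notin Y$,*

$$(1-\alpha)f(v|X)\le f(v|Y)\le f(v|X)/\gamma .$$

Thus $f$ has curvature at most $\alpha$ and generic submodularity ratio at least $\gamma$. The condition is preserved by taking sums and by adding elements on which $f$ does not depend.

Let $\mathcal F\subseteq2^V$ be down-closed, let $(V,\mathcal I)$ be a matroid of rank at most $r$, and let $f_1,\dots,f_m$ be $(\alpha,\gamma)$-functions. We study the problem

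$$\max_{S\in\mathcal F}F(S),\qquad F(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I}f_i(T).\tag{2.1}$$

**Definition 2.** *A constraint class is a set of down-closed families $\mathcal F\subseteq 2^V$, each described by a string of length at least $|V|$, for which membership $S\in\mathcal F$ is decidable in polynomial time. The class is $\rho$-tractable if a randomized polynomial-time algorithm, given $\mathcal F$ and a value oracle for a polymatroid function $h$, returns $S\in\mathcal F$ with $\mathbb E h(S)\ge\rho\max_{X\in\mathcal F}h(X)$.*

A problem is *NP-hard within $t$* if SAT reduces to distinguishing optimum at least $H$ from optimum less than $tH$, for a given $H>0$.

The next notion is our main tool. All random sets below have rational probabilities.

**Definition 3.** *A pair $(M,B)$ of independent random subsets of a finite set $W$ is $\beta$-absorbing if every polymatroid function $h$ on $W$ satisfies*

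$$\mathbb E h(B)\ge\beta\,\mathbb E h(B\cup M).$$

For rational $\theta\in(0,1]$, let $B_\theta$ equal $B$ with probability $\theta$ and $\emptyset$ otherwise, using an independent coin. On a ground set $[m]\times W$, we write $X^{(i)}=\{i\}\times X$ and $S_i=\{v:(i,v)\in S\}$. We call $W^{(i)}$ the $i$th *block*.

We need two known results.

**Proposition 1 ([8]).** *For each constant $\rho<1-1/e$, there is a randomized polynomial-time $\rho$-approximation for maximizing a polymatroid function subject to a matroid constraint together with a knapsack constraint.*

**Proposition 2 ([13]).** *Given $P$ distinct points of $\mathbb F_Q^2$ and $1\le D\le Q$, all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{DP}$ of the points can be listed in time polynomial in $Q$.*

## 3 Non-submodular Maximization Under a Tractable Constraint

We build a constraint from two kinds of sets: cheap sets, and sets that encode satisfying assignments of a formula. For any submodular objective and any encoded set, either a cheap set is competitive with it, or the marginal values reveal the assignment. Section 3.1 gives the constraint and the algorithm, and Sect. 3.2 analyzes them.

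### 3.1 Algorithm

The construction uses the following data on a finite set $W$.

- Sets $M_\sigma\subseteq W$, at least one of them empty, indexed by a finite vector space $\Sigma$ over $\mathbb F_2$. We put $M=M_\sigma$ for a uniform $\sigma$.
- A list $\mathcal B$ of subsets of $W$ that contains $\emptyset$ and $W$, with rational costs $c:\mathcal B\to[0,1]$ and $c(\emptyset)=0$.
- A random member $B$ of $\mathcal B$, and a number $\delta\in\{1/2,1/4,\dots\}$.

Let $\varphi$ be a Boolean formula in $D$ variables. Put $\zeta=\delta^2/|\Sigma|$, and let $Q$ be the least power of two greater than $4D|\Sigma|/\zeta^4$. Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_Q\to\Sigma$. Put $m=Q^2|\Sigma|$, and identify $[m]$ with $\mathbb F_Q\times\mathbb F_Q\times\Sigma$. For $x\in\{0,1\}^D$ and $i=(a,y,z)$, define

$$p_x(a)=\sum_{j=1}^Dx_ja^{j-1},\qquad \sigma_i(x)=\pi(y\,p_x(a))+z,\qquad O_x=\bigcup_{i=1}^m M_{\sigma_i(x)}^{(i)}.$$

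Because of the shift $z$, each symbol of $\Sigma$ occurs equally often among $\sigma_1(x),\dots,\sigma_m(x)$.

Let $V=[m]\times W$ and $\tau=\mathbb Ec(B)+2\delta$. A set $S\subseteq V$ is *cheap* if there are $X_1,\dots,X_m\in\mathcal B$ with $S_i\subseteq X_i$ for all $i$ and $\sum_ic(X_i)\le\tau m$. The constraint is

$$\mathcal F_\varphi=\{S:S\text{ is cheap}\}\ \cup\ \{S:S\subseteq O_x\text{ for some }x\text{ satisfying }\varphi\}.$$

Given weights $w_i:\Sigma\to[0,1]$ with averages $\bar w_i$, define

$$\mathsf{List}(w)=\Big\{x\in\{0,1\}^D:\ \sum_{i=1}^m\big(w_i(\sigma_i(x))-\bar w_i\big)\ge\zeta m\Big\}.$$

**Algorithm 1** (maximizing a polymatroid function $h$ over $\mathcal F_\varphi$).

1. Use Proposition 1 to find a $\rho$-approximate best cheap set $S^0$.
2. Let $L=\delta m$. Starting from $\emptyset$, add $L$ whole blocks, each time choosing one of largest marginal value. Call the result $R_0$. If $h(R_0)=0$, return $\emptyset$.
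3. Draw independent copies $B_1,\dots,B_m$ of $B$. Put $R_i=R_{i-1}\cup B_i^{(i)}$ and $R=R_m$.
4. Put $w_i(\sigma)=L\,h(M_\sigma^{(i)}|R)/h(R_0)$ and compute $\mathsf{List}(w)$.
5. Return the best of the following sets: $S^0$; the set $R$, if it is cheap; and the sets $O_x$ for which $x\in\mathsf{List}(w)$ satisfies $\varphi$.

In Step 1 the elements are the pairs $(i,X)\in[m]\times\mathcal B$. A partition matroid allows one pair for each $i$, and the knapsack bounds the total cost by $\tau m$.

### 3.2 Theoretical Analysis

We first show that the list can be computed. The first half of the proof is the leftover hash argument of [14].

**Lemma 1.** *The set $\mathsf{List}(w)$ can be computed in time polynomial in $m$. Membership in $\mathcal F_\varphi$ can be decided in time polynomial in $m$, $|W|$, $|\mathcal B|$ and $|\varphi|$.*

*Proof.* For $a,u\in\mathbb F_Q$, let $e(a,u)$ be the average over $(y,z)$ of $w_{a,y,z}(\pi(yu)+z)-\bar w_{a,y,z}$. Put $K_a=\{u:e(a,u)\ge\zeta/2\}$.

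Suppose that $K_a\neq\emptyset$. Let $P_{y,z}$ be the distribution of $\pi(yu)+z$ for a uniform $u\in K_a$, and let $P_0$ be the uniform distribution on $\Sigma$. Two distinct values of $u$ give the same symbol for a $1/|\Sigma|$ fraction of the $y$. Hence the average of $\|P_{y,z}-P_0\|_2^2$ is at most $1/|K_a|$. By the Cauchy–Schwarz inequality,

$$\frac\zeta2\le\mathbb E_{y,z}\big\langle w_{a,y,z}-\tfrac12,\ P_{y,z}-P_0\big\rangle\le\frac12\sqrt{\frac{|\Sigma|}{|K_a|}}.$$

So there are at most $Q|\Sigma|/\zeta^2$ points $(a,u)$ with $u\in K_a$.

If $x\in\mathsf{List}(w)$, the average of $e(a,p_x(a))$ over $a$ is at least $\zeta$. Since $e\le1$, the graph of $p_x$ contains at least $\zeta Q/2$ of these points. The choice of $Q$ gives $\zeta Q/2>\sqrt{DQ|\Sigma|}/\zeta$. Proposition 2 therefore finds every such $x$, and we discard the other candidates.

For membership, cheapness is tested by taking a least costly $X_i\supseteq S_i$ in each block. If $S$ is not cheap, it meets more than $2\delta m$ blocks. Let $w_i(\sigma)=1$ if $S_i\subseteq M_\sigma$, and $w_i(\sigma)=0$ otherwise. Some $M_\sigma$ is empty, so $\bar w_i\le1-1/|\Sigma|$ whenever $S_i\ne\emptyset$. As $2\delta/|\Sigma|\ge\zeta$, every $x$ with $S\subseteq O_x$ belongs to $\mathsf{List}(w)$. It suffices to check this list. ∎

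The next lemma shows that every submodular objective is easy over $\mathcal F_\varphi$, whatever the formula.

**Lemma 2.** *Let $(M,B)$ be $\beta$-absorbing with $\beta\le1$, and let $\rho<1-1/e$ be a constant with $0<\rho\le\beta-2\delta$. Then Algorithm 1 is a $\rho$-approximation, and its running time is polynomial in $m$, $|W|$, $|\mathcal B|$ and $|\varphi|$.*

*Proof.* The greedy gains in Step 2 are nonincreasing, so $h(W^{(i)}|R_0)\le h(R_0)/L$ for every $i$. Hence the weights in Step 4 lie in $[0,1]$, and $h(V)\le h(R_0)/\delta$. In particular, $h\equiv0$ if $h(R_0)=0$. The set $R_0$ is cheap, so $h(R_0)\le OPT$. The running time follows from Lemma 1.

If some cheap set is optimal, Step 1 suffices. Otherwise $OPT=h(O_x)$ for a satisfying assignment $x$. Define

$$Z=h(R)+\sum_i\mathbb E_M h(M^{(i)}|R).$$

Since $R_i\subseteq R$, we have

$$Z\le h(R_0)+\sum_i\mathbb E_M h\big((B_i\cup M)^{(i)}\,\big|\,R_{i-1}\big).$$

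Conditionally on $R_{i-1}$, apply Definition 3 to $X\mapsto h(X^{(i)}|R_{i-1})$. Summing over $i$ gives

$$\beta\,\mathbb EZ\le\mathbb Eh(R).\tag{3.1}$$

Let $Y=\max\{h(R),h(O_x)\}$ if $x\in\mathsf{List}(w)$, and $Y=h(R)$ otherwise. We claim that

$$Y\ge\beta\,OPT+h(R)-\beta Z-\delta h(R_0).\tag{3.2}$$

If $x$ is listed, this follows from $Y\ge\beta\,OPT+(1-\beta)h(R)$ and $Z\ge h(R)$. If $x$ is not listed, then

$$OPT\le h(R)+\sum_ih\big(M_{\sigma_i(x)}^{(i)}\big|R\big)\le Z+\frac{\zeta m}{L}h(R_0)\le Z+\delta h(R_0),$$

which again gives (3.2). By (3.1) and (3.2), $\mathbb EY\ge(\beta-\delta)OPT$.

The output has value at least $Y$ whenever $R$ is cheap. The set $R$ is cheap unless $\sum_ic(B_i)$ exceeds its mean by more than $\delta m$. By Chebyshev's inequality this has probability at most $1/(\delta^2m)$. Since $m\ge\delta^{-4}$, the expected loss is at most $h(V)/(\delta^2m)\le\delta\,OPT$. The ratio is thus at least $\beta-2\delta$. ∎

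Let $g:2^W\to\mathbb Q$ be monotone, normalized and not identically zero. The *$g$-sum problem* asks to maximize

$$G(S)=\frac1m\sum_{i=1}^mg(S_i)$$

over a constraint on $[m]\times W$.

**Lemma 3.** *Let $(M,B)$ be $\beta$-absorbing with $\mathbb Eg(M)>0$. For every $0<\rho<\min\{\beta,1-1/e\}$ and $\varepsilon>0$, there is a $\rho$-tractable class on which the $g$-sum problem is NP-hard within $\mathbb Eg(B)/\mathbb Eg(M)+\varepsilon$.*

*Proof.* Scale $g$ so that $g(W)=1$. Decrease the positive probabilities of the nonempty values of $M$ slightly to dyadic rationals, and move the excess to $\emptyset$. By monotonicity the pair remains $\beta$-absorbing, and $\mathbb Eg(M)$ changes arbitrarily little. Now $M$ has the form required in Sect. 3.1.

Take $\mathcal B=2^W$, $c=g$ and a small constant $\delta$. Then $m$ is polynomial in $D$, and the class of all $\mathcal F_\varphi$ is $\rho$-tractable by Lemmas 1 and 2.

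If $x$ satisfies $\varphi$, then $O_x$ is feasible, and $G(O_x)=\mathbb Eg(M)$ because all symbols occur equally often. If $\varphi$ is unsatisfiable, every feasible set is cheap and has $G(S)\le\mathbb Eg(B)+2\delta$. ∎

Let $\lambda(g)$ be the largest $\lambda$ for which some polymatroid function $h$ satisfies $\lambda g\le h\le g$. Linear programming duality now gives our first theorem.

**Theorem 1.** *The $g$-sum problem has a $\lambda(g)\rho$-approximation on every $\rho$-tractable class. Conversely, for every $0<\rho<1/2$ and $\varepsilon>0$, there is a $\rho$-tractable class on which it is NP-hard within*

$$\frac{\lambda(g)\rho}{1-\rho}+\varepsilon .$$

*In particular, for every $\lambda>\lambda(g)$ there are $\rho>0$ and a $\rho$-tractable class on which it is NP-hard within $\lambda\rho$.*

*Proof.* For the first claim, take $h$ with $\lambda(g)g\le h\le g$ and maximize $\sum_ih(S_i)$.

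For the converse, fix a rational $\lambda>\lambda(g)$. The polymatroid functions on $W$ form a rational polyhedral cone, and no point of this cone satisfies $\lambda g\le h\le g$. By Farkas' lemma there are nonnegative rationals $p_X,q_X$ such that

$$\sum_Xp_Xh(X)\le\sum_Xq_Xh(X)\quad\text{for all polymatroid functions }h,$$

$$\sum_Xq_Xg(X)<\lambda\sum_Xp_Xg(X).$$

Scale both vectors by a common factor so that each has sum at most one, and put the remaining mass on $\emptyset$. We obtain independent random sets $M,B$ with $\mathbb Eh(M)\le\mathbb Eh(B)$ for all $h$, and $\mathbb Eg(B)<\lambda\,\mathbb Eg(M)$. Then

$$\mathbb Eh(B_\theta\cup M)\le\mathbb Eh(B_\theta)+\mathbb Eh(M)\le(1+1/\theta)\,\mathbb Eh(B_\theta).$$

So $(M,B_\theta)$ is $\theta/(1+\theta)$-absorbing, and $\mathbb Eg(B_\theta)/\mathbb Eg(M)<\theta\lambda$. Apply Lemma 3 with $\theta$ slightly above $\rho/(1-\rho)$ and $\lambda$ slightly above $\lambda(g)$. The last claim follows by taking first $\rho$ and then $\varepsilon$ small. ∎

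## 4 Problem (2.1) Under a Tractable Constraint

For two-stage objectives we construct pairs that are almost $1$-absorbing. This removes the factor $1/(1-\rho)$ of Theorem 1 and gives exact answers for all $\rho<1-1/e$. Define

$$\lambda_r=\frac{1+(1-\alpha)(r-1)}{1+(r-1)/\gamma}.$$

We have $\lambda_r\ge\gamma(1-\alpha)$, and $\lambda_r\to\gamma(1-\alpha)$ as $r\to\infty$.

### 4.1 Algorithm

Give each element $v$ the weight $f_i(v)$, and let $T_i(S)$ be the independent subset of $S$ found by the matroid greedy algorithm. Let $a_i(S)$ be the largest weight in $T_i(S)$ and $b_i(S)$ its total weight, both zero if it is empty. These are weighted rank functions of the rank-one truncation and of the matroid itself, so both are polymatroid functions.

**Algorithm 2.**

1. Put $h_i=\alpha a_i+(1-\alpha)b_i$ for $1\le i\le m$.
2. Find a $\rho$-approximate maximizer $S\in\mathcal F$ of $\sum_ih_i$.
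3. Return $S$ and $T_1(S),\dots,T_m(S)$.

### 4.2 Theoretical Analysis

**Lemma 4.** *On every $\rho$-tractable class, Algorithm 2 has ratio $\lambda_r\rho$ for Problem (2.1).*

*Proof.* Fix $i$ and $S$, and put $a=a_i(S)$ and $u=b_i(S)-a$. Then $0\le u\le(r-1)a$. Adding the heaviest element first, Definition 1 gives

$$f_i(T_i(S))\ge a+(1-\alpha)u=h_i(S).$$

The $j$th largest weight in any independent $T\subseteq S$ is at most the $j$th largest weight in the greedy set. Hence $f_i(T)\le a+u/\gamma$. For $a>0$, the quotient $(a+(1-\alpha)u)/(a+u/\gamma)$ is nonincreasing in $u$, so it is at least $\lambda_r$. Thus, for every $S$,

$$\frac1m\sum_if_i(T_i(S))\ge\frac1m\sum_ih_i(S)\ge\lambda_rF(S).\qquad∎$$

The matching lower bound rests on the following lemma. It gives a family $B$ of almost identical sets that absorbs a family $M$ of disjoint sets.

**Lemma 5.** *Let $r\ge1$ and $\eta\in(0,1)$. There are finite sets $W$ and $U$, subsets $A_v\subseteq U$ for $v\in W$, and independent random sets $M,B\subseteq W$ with the following properties, where $\mu$ is the uniform probability measure on $U$.*

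1. *Every $A_v$ has measure $1/r$, we have $|M|=r$, and the sets $A_v$ with $v\in M$ partition $U$.*
2. *Every value of $B$ has a center $o\in W$ such that $\mu(A_v\setminus A_o)\le\eta/r$ for all $v\in B$.*
3. *Every polymatroid function $h$ on $W$ satisfies $\mathbb Eh(B\cup M)\le(1+\eta)\mathbb Eh(B)$.*

*Moreover, $M$ is determined by a uniform element of $W$, and $|W|$ is a power of two if $r$ is.*

*Proof.* Let $\ell$ be a power of two, $q=r\ell$ and $N=\lceil2rq/\eta\rceil$. Since $N$ grows linearly in $\ell$, we may choose $\ell$ with $2\sqrt N\le\eta\ell$. Put

$$d=2\cdot4^N,\qquad W=\mathbb Z_q^d,\qquad U=[d]\times\mathbb Z_q,$$

$$A_v=\{(j,v_j+t):j\in[d],\ 0\le t<\ell\}.$$

Let $M=\{v+t\ell\mathbf 1:0\le t<r\}$ for a uniform $v\in W$. Property 1 and the last sentence of the lemma are immediate.

*A walk with a uniform endpoint.* We define a random walk $0=y_0,y_1,\dots,y_q$ in $\mathbb Z^d$. Independently for each coordinate, choose a uniform sign, a uniform number $a\in\{0,\dots,q-1\}$, and a uniform set of $a$ of the $q$ time steps. The coordinate moves by that sign at those times and otherwise stays fixed. The steps $y_t-y_{t-1}$ are dependent, but they all have the same distribution $\nu$. Under $\nu$, the coordinates are independent, symmetric and in $\{-1,0,1\}$. The endpoint $y_q$ is uniform modulo $q$.

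*A random cube.* Independently of the walk and of each other, draw a uniform $o\in W$ and vectors $z_1,\dots,z_N$ from $\nu$. For $0\le j\le N$, put

$$X_j=\Big\{o+\sum_{t\in J}z_t:\ J\subseteq[j]\Big\}\subseteq W,\qquad e_j=\mathbb Eh(X_j).$$

Since $X_{j+1}=X_j\cup(X_j+z_{j+1})$, we have $e_{j+1}-e_j=\mathbb Eh(X_j+z_{j+1}\,|\,X_j)$.

The point $o+y_{t-1}$ is uniform in $W$ and independent of the walk and of $z_1,\dots,z_N$. So the pair $(X_j+y_{t-1},X_j+y_t)$ has the same distribution as $(X_j,X_j+z_{j+1})$. The point $v=o+y_q$ is uniform, independent of $(o,z_1,\dots,z_N)$, and contained in $X_j+y_q$. Therefore, for every $j<N$,

$$\mathbb Eh(v|X_N)\le\mathbb Eh(X_j+y_q\,|\,X_j)\le\sum_{t=1}^q\mathbb Eh(X_j+y_t\,|\,X_j+y_{t-1})=q(e_{j+1}-e_j).$$

Averaging over $j$ gives

$$\mathbb Eh(v|X_N)\le\frac qN\,\mathbb Eh(X_N).\tag{4.1}$$

*The cube has small radius.* For a fixed $J\subseteq[N]$, the variable $\|\sum_{t\in J}z_t\|_1$ has mean at most $d\sqrt N$ and variance at most $dN$. It exceeds $2d\sqrt N$ with probability at most $1/d$. Call $(z_1,\dots,z_N)$ *good* if this happens for no $J$. The probability $p$ that it is not good is at most $2^N/d=2^{-N-1}$.

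Let $B$ have the distribution of $X_N$ conditioned on goodness. Shifting one coordinate of a point $u$ by one replaces at most one element of $A_u$. Hence every $u\in B$ satisfies $|A_u\setminus A_o|\le2d\sqrt N\le\eta d\ell$. This is Property 2.

Let $\bar h$ be the average value of a singleton. Given $z_1,\dots,z_N$, each of the $2^N$ points defining $X_N$ is uniform, so the conditional mean of $h(X_N)$ lies between $\bar h$ and $2^N\bar h$. The bad outcomes thus contribute at most $\bar h/2$ to $\mathbb Eh(X_N)$, and the good outcomes contribute at least $\bar h/2$. It follows that

$$\mathbb Eh(X_N)\le2(1-p)\,\mathbb Eh(B).$$

Also $\mathbb Eh(v|X_N)\ge(1-p)\mathbb Eh(v|B)$, where $v$ is uniform and independent of $B$. By (4.1), $\mathbb Eh(v|B)\le(2q/N)\mathbb Eh(B)$. The set $M$ consists of $r$ points, each of them uniform, so

$$\mathbb Eh(M|B)\le\frac{2rq}N\,\mathbb Eh(B)\le\eta\,\mathbb Eh(B).\qquad∎$$

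To introduce the parameter $\gamma$, we use the convex function $\chi_b(y)=y+(1/\gamma-1)\max\{y-b,0\}$, where $b\ge0$.

**Lemma 6.** *Let $f_0$ be a polymatroid function with $1-\alpha\le f_0(v|X)\le1$ whenever $v\notin X$. Then $f=\chi_b\circ f_0$ is an $(\alpha,\gamma)$-function.*

*Proof.* Let $X\subseteq Y$ and $v\notin Y$. Write $f(v|X)=t_Xf_0(v|X)$, where $t_X$ is the slope of the chord of $\chi_b$ over $[f_0(X),f_0(X\cup\{v\})]$. If this interval is a point, use the right derivative. Convexity gives $1\le t_X\le t_Y\le1/\gamma$. Combine this with $(1-\alpha)f_0(v|X)\le f_0(v|Y)\le f_0(v|X)$. ∎

Lemmas 3, 5 and 6 show that Algorithm 2 is optimal.

**Theorem 2.** *Let $\alpha\in[0,1]$ and $\gamma\in(0,1]$ be rational, $0<\rho<1-1/e$ and $\varepsilon>0$. Problem (2.1) has ratio $\lambda_r\rho\ge\gamma(1-\alpha)\rho$ on every $\rho$-tractable class. Conversely, the following hold already for $\mathcal I=\{T:|T|\le r\}$.*

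1. *If $\gamma=1$ or $\alpha=1$, then for every $r$ there is a $\rho$-tractable class on which Problem (2.1) is NP-hard within $\lambda_r\rho+\varepsilon$. For $\alpha=\gamma=1$ this bound is $\rho/r+\varepsilon$, and the $f_i$ are coverage functions.*
2. *For all $\alpha$ and $\gamma$, there are a constant $r$ and a $\rho$-tractable class on which Problem (2.1) is NP-hard within $\gamma(1-\alpha)\rho+\varepsilon$.*

*Proof.* The positive statement is Lemma 4.

Given an $(\alpha,\gamma)$-function $f$ on one block, put

$$f_i(T)=f(T_i),\qquad g(X)=\max\{f(T):T\subseteq X,\ |T|\le r\}.$$

Then Problem (2.1) is the $g$-sum problem. Suppose that $\mathbb Eh(B\cup M)\le(1+\eta)\mathbb Eh(B)$ for all polymatroid functions $h$. Then $(M,B_\theta)$ is $\theta/(1+\eta)$-absorbing. For small $\eta$, we may take $\theta$ slightly above $(1+\eta)\rho$. Lemma 3 then gives hardness within any factor greater than $(1+\eta)\rho\,\mathbb Eg(B)/\mathbb Eg(M)$. It remains to bound this quotient as $\eta\to0$.

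*Part 1.* Take the objects of Lemma 5 with a rational $\eta$, and put

$$f_0(T)=\alpha r\,\mu\Big(\bigcup_{v\in T}A_v\Big)+(1-\alpha)|T|.\tag{4.2}$$

Let $b=\alpha(1+r\eta)+(1-\alpha)r$ and $f=\chi_b\circ f_0$. By Lemma 6, $f$ is an $(\alpha,\gamma)$-function.

Property 2 shows that $f_0(T)\le b$ for every $T\subseteq B$ with $|T|\le r$. Hence $g(B)\le b$. Property 1 gives $g(M)=\chi_b(r)$. As $\eta\to0$, the number $b$ tends to $b_0=1+(1-\alpha)(r-1)$, and

$$\frac b{\chi_b(r)}\longrightarrow\frac{b_0}{b_0+(r-b_0)/\gamma}.$$

This limit equals $\lambda_r$ when $\gamma=1$ or $\alpha=1$.

*Part 2.* Let $K$ be a large integer. Apply Lemma 5 with $K^2$ in place of $r$ and $1/K$ in place of $\eta$, and let $f_0$ be the corresponding function (4.2). Put

$$P=|W|,\qquad r=PK^2,\qquad b=PK=r/K.$$

The new block is $W'=[P]\times[P]\times W$. We call its first coordinate the *row*. With $T_{j,l}=\{v:(j,l,v)\in T\}$, define

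$$f(T)=\sum_{j=1}^P\chi_b\Big(\sum_{l=1}^Pf_0(T_{j,l})\Big).$$

Lemma 6, applied to each row, shows that $f$ is an $(\alpha,\gamma)$-function.

Let $M'=\{j\}\times[P]\times M$ for a uniform row $j$. Then $|M'|=r$ and

$$g(M')=\chi_b(r)\ge(1-1/K)\,r/\gamma.$$

Let $C_j=\{(j,l)\}\times B$ for a uniform $l$. Let $B'$ be the union of $PK$ independent pieces, consisting of $K$ copies of $C_j$ for each row $j$. Each row contains at most $K|W|=b$ elements of $B'$, so $\chi_b$ acts as the identity on subsets of $B'$. In the coverage term of $f_0$, the center of each piece accounts for at most $1$, and each selected element adds at most $1/K$ beyond its center. Hence

$$g(B')\le(1-\alpha)r+PK+r/K=(1-\alpha+2/K)\,r.$$

It remains to check absorption. Expose the pieces of $B'$ one at a time. By submodularity, each piece in row $j$ has expected gain at least $\mathbb Eh(C_j|B')$, where $C_j$ is a fresh copy. So $K\sum_j\mathbb Eh(C_j|B')\le\mathbb Eh(B')$. Applying Property 3 conditionally on $B'$, we get

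$$\mathbb Eh(M'|B')\le\frac1P\sum_{j,l}\mathbb Eh\big(\{(j,l)\}\times M\,\big|\,B'\big)\le2\sum_j\mathbb Eh(C_j|B')\le\frac2K\,\mathbb Eh(B').$$

Thus $(M',B')$ satisfies the required inequality with $\eta=2/K$, and

$$\frac{\mathbb Eg(B')}{\mathbb Eg(M')}\le\frac{\gamma(1-\alpha+2/K)}{1-1/K}.$$

Taking $K$ large completes the proof. ∎

## 5 Problem (2.1) with a Single Function

Suppose that there is one function $f$ and that $\mathcal I=\{T:|T|\le r\}$. Since $\mathcal F$ is down-closed, Problem (2.1) has the same optimum as

$$\max\{f(T):T\in\mathcal F,\ |T|\le r\}.\tag{5.1}$$

For modular $f$, Lemma 4 shows that the added bound costs nothing. We now show that for submodular $f$ it can cost a power of $n$. In this section $m$ denotes only the number of blocks.

### 5.1 Construction

Fix the objects of Lemma 5 for the parameters $64$ and $\eta=1/64$. Their sizes are absolute constants. Let $s\ge1$ and $\Delta=2^s$. For $\mathbf v\in W^s$, put $A_{\mathbf v}=\prod_jA_{v_j}\subseteq U^s$, and let $\mu$ also denote the uniform measure on $U^s$. Let $\mathbf M$ and $\mathbf B$ be the Cartesian products of $s$ independent copies of $M$ and of $B$, respectively.

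Put $\Gamma=\mathbb F_2^{3s+2}$, so that $|\Gamma|=4\Delta^3$. We use the construction of Sect. 3.1 with the following data.

- The block is $W^*=\Gamma\times W^s$, and $B^*=\{\kappa\}\times\mathbf B$ for a uniform $\kappa\in\Gamma$.
- With probability $1/(2\Delta)$, the set $M^*$ is $\{\kappa'\}\times\mathbf M$ for a uniform $\kappa'\in\Gamma$. Otherwise it is empty. We index $M^*$ by $\Sigma=\Gamma\times\Sigma'$, where the first component is $\kappa'$ and $|\Sigma'|=2\Delta|W|^s$.
- The list $\mathcal B$ consists of $\emptyset$ and the values of $B^*$, at cost $0$, and of $W^*$, at cost $1$.
- We take $\delta=\Delta^{-5}/8$ and $D=\Delta$.

The numbers $m$, $|\mathcal B|$, $|U|^s$ and $n=m|W^*|$ are all bounded by a fixed power of $\Delta$. Put $r=64^sm$ and $H=m/(2\Delta)$. For $u\in U^s$ and $T\subseteq[m]\times W^*$, define

$$X_u(T)=\{(i,\kappa):u\in A_{\mathbf v}\text{ for some }(i,\kappa,\mathbf v)\in T\},\qquad f^*(T)=\mathbb E_u|X_u(T)|,$$

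where $u$ is uniform. Then $f^*$ is a coverage function with a description of polynomial size.

The set $O_x$ meets exactly $H$ blocks, and in each of them its sets $A_{\mathbf v}$ partition $U^s$. Hence $|O_x|\le r$, and $C_x:=X_u(O_x)$ is a set of size $H$ that does not depend on $u$.

### 5.2 Theoretical Analysis

**Lemma 7.** *These constraints $\mathcal F_\varphi$, taken over all $s$ and $\varphi$, form a class that is $\rho$-tractable for every $\rho<1-1/e$. Every cheap set $T$ with $|T|\le r$ satisfies $f^*(T)\le6H/\Delta$.*

*Proof.* If all factors of a Cartesian product but one are fixed, a polymatroid function of the product is a polymatroid function of the remaining factor. Property 3 of Lemma 5, applied to one factor at a time, gives $\mathbb Eh(\mathbf M)\le2^s\,\mathbb Eh(\mathbf B)$ for every polymatroid function $h$ on $W^s$. Therefore $\mathbb Eh(M^*)\le\frac12\mathbb Eh(B^*)$ on $W^*$, and $(M^*,B^*)$ is $\frac23$-absorbing. Since $\frac23-2\delta>1-1/e$, Lemmas 1 and 2 give the first claim.

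Consider a value of $\mathbf B$ whose factors have centers $o_1,\dots,o_s$. Define its *core* to be the set of $u\in U^s$ with $u_j\in A_{o_j}$ for at least $s/2$ indices $j$. The core has measure at most $2^s64^{-s/2}=\Delta^{-2}$.

For $\mathbf v\in\mathbf B$, a uniform point of $A_{\mathbf v}$ has independent coordinates, and the $j$th lies outside $A_{o_j}$ with probability at most $1/64$. The same estimate shows that the part of $A_{\mathbf v}$ outside the core has measure at most $\Delta^{-2}64^{-s}$.

Now let $T$ be cheap with $|T|\le r$. At most $2\delta m$ blocks use $W^*$, and each contributes at most $|\Gamma|$ to $f^*(T)$. Every other block contributes at most one core, together with the parts of the selected sets outside it. Hence

$$f^*(T)\le2\delta m|\Gamma|+m\Delta^{-2}+r\Delta^{-2}64^{-s}=3m\Delta^{-2}=6H/\Delta.\qquad∎$$

For the query bound we need a function that is small on any prescribed collection of the sets $C_x$. The next lemma is a form of the matroid construction of Balcan and Harvey [2], and we include a proof. For $J,\mathcal D\subseteq\{0,1\}^D$ and $X\subseteq[m]\times\Gamma$, put

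$$\Lambda_J(X)=\Big|X\cup\bigcup_{x\in J}C_x\Big|-\Big(1-\frac2\Delta\Big)H|J|,$$

$$\psi_{\mathcal D}(X)=\min\Big\{H,\ \min_{J\subseteq\mathcal D,\ |J|<\Delta}\Lambda_J(X)\Big\}.$$

**Lemma 8.** *The function $\psi_{\mathcal D}$ is a polymatroid function with $\psi_{\mathcal D}(X)\le|X|$. Moreover, $\psi_{\mathcal D}(C_x)\le2H/\Delta$ for $x\in\mathcal D$, and $\psi_{\mathcal D}(C_x)=H$ for $x\notin\mathcal D$.*

*Proof.* Let $x\ne x'$. The polynomials $p_x$ and $p_{x'}$ agree at fewer than $D$ points $a$. At any other $a$, the first components of $\sigma_{a,y,z}(x)$ and $\sigma_{a,y,z}(x')$ agree for a $1/|\Gamma|$ fraction of the $y$. Since $Q>D|\Gamma|$, we obtain

$$|C_x\cap C_{x'}|\le2m/|\Gamma|=H/\Delta^2.$$

So for $j=|J|\le2\Delta$,

$$\Lambda_J(X)\ge\Lambda_J(\emptyset)\ge\frac{2Hj}\Delta-\binom j2\frac H{\Delta^2}\ge\frac{Hj}\Delta.\tag{5.2}$$

Together with $\Lambda_\emptyset(X)=|X|$, this gives $0\le\psi_{\mathcal D}(X)\le|X|$. Monotonicity is clear.

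If $\psi_{\mathcal D}(X)$ or $\psi_{\mathcal D}(Y)$ equals $H$, the submodular inequality for $X,Y$ follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Counting elements gives

$$\Lambda_J(X)+\Lambda_{J'}(Y)\ge\Lambda_{J\cup J'}(X\cup Y)+\Lambda_{J\cap J'}(X\cap Y).$$

The last term is at least $\psi_{\mathcal D}(X\cap Y)$. The term before it is at least $\psi_{\mathcal D}(X\cup Y)$, by definition if $|J\cup J'|<\Delta$ and by (5.2) otherwise.

For $x\in\mathcal D$, we have $\Lambda_{\{x\}}(C_x)=2H/\Delta$. For $x\notin\mathcal D$, every admissible $J$ satisfies $\Lambda_J(C_x)\ge\Lambda_J(\emptyset)+H-|J|H/\Delta^2\ge H$. ∎

**Theorem 3.** *There is a constant $\xi>0$ for which the following hold.*

1. *There is a constraint class that is $\rho$-tractable for every $\rho<1-1/e$, on which Problem (5.1) is NP-hard within $n^{-\xi}$ for an explicitly given coverage function.*
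2. *There is an explicit infinite sequence of constraints, $\rho$-tractable for every $\rho<1-1/e$, on which no randomized algorithm with at most $2^{n^\xi}$ value queries achieves ratio $n^{-\xi}$ for Problem (5.1) with polymatroid objectives. This holds with unlimited computation and full knowledge of the constraint.*

*Both statements also hold for Problem (2.1) with one function.*

*Proof.* Since $n\le\Delta^{O(1)}$, we can fix $\xi>0$ such that $n^\xi<\Delta/7$ for all large $s$. We use only such $s$.

*Part 1.* Given $\varphi$, take the least such $s$ with $\Delta\ge|\varphi|$, and add unused variables so that $D=\Delta$. Use the objective $f^*$. If $x$ satisfies $\varphi$, then $O_x$ is feasible and has value $H$. If $\varphi$ is unsatisfiable, Lemma 7 bounds the optimum by $6H/\Delta$.

*Part 2.* Let $\varphi$ be identically true, so that every $O_x$ is feasible. Put

$$f_{\mathcal D}(T)=\mathbb E_u\,\psi_{\mathcal D}(X_u(T)).$$

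This is a polymatroid function bounded by both $H$ and $f^*$. The *reference* function has $\mathcal D=\{0,1\}^D$. The *planted* function has $\mathcal D=\{0,1\}^D\setminus\{x^*\}$ for a uniform $x^*$. By Lemma 8, the planted optimum is $H$, attained at $O_{x^*}$.

Fix the random choices of an algorithm, and run it on the reference function. For a fixed $X$, deleting $x^*$ from $\mathcal D$ can change $\psi_{\mathcal D}(X)$ only if $x^*$ belongs to every minimizing set $J$. This leaves fewer than $\Delta$ possibilities for $x^*$. So the answer to one query changes for at most $\Delta|U|^s$ values of $x^*$.

The output $S$ of the reference run is cheap or is contained in some $O_x$. In the second case, fix one such $x$. The probability that some answer changes, or that $x^*=x$, is at most

$$\big(2^{\Delta/7}\Delta|U|^s+1\big)2^{-\Delta}\le1/\Delta$$

for large $s$. Outside this event the planted run also returns $S$. By Lemmas 7 and 8, every subset of $S$ with at most $r$ elements then has planted value at most $6H/\Delta$.

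The expected value is therefore at most $7H/\Delta<n^{-\xi}H$. Averaging over the random choices of the algorithm, this bound holds for some fixed $x^*$. ∎

## 6 Conclusion

The known constant ratios for two-stage maximization depend on the structure of the first-stage constraint. They do not follow from the tractability of submodular maximization alone. Without further structure, linearization is optimal and retains exactly a $\gamma(1-\alpha)$ fraction of the guarantee, and a single added cardinality bound can cause polynomial inapproximability. Theorem 1 makes no assumption about how $g$ departs from submodularity, so it also applies to functions described by other parameters, such as the submodularity ratio or the supermodular degree.

Our hard constraints are built for the purpose, and the exponent $\xi$ is very small. It would be interesting to find a natural constraint with the same behavior and to determine the best exponent. Theorem 2 also leaves open the range $\rho\ge1-1/e$, and the exact constant for a fixed rank when both $\alpha<1$ and $\gamma<1$.
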